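# A direct proof of upper semicontinuity and closedness for parametric generalized lexicographic quasiequilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wangkeeree, Bantaojai and Yimmuang showed that the solution map of a parametric lexicographic quasiequilibrium problem is upper semicontinuous and closed at a reference parameter. Their assumptions are upper semicontinuity and compactness for the feasible set, lower semicontinuity of two maps of test points, and closedness of two level sets, jointly with the parameter. We prove this theorem from the definitions, with one neighborhood argument and one finite subcover. The proof needs no linear structure and extends to any finite number of objectives. We also show that their companion theorem on lower semicontinuity is false as printed, and we prove it under the additional assumption that a strict solution exists.

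**Keywords:** lexicographic order; quasiequilibrium problem; solution map; semicontinuity; closedness

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] gives a common form to optimization problems, variational inequalities and Nash games. When several criteria are ranked by priority, it is natural to order the values of the bifunction lexicographically. Bianchi, Konnov and Pini [2] studied the existence of solutions in this setting. Stability requires some care, because the lexicographic cone is not closed and inequalities in this order need not survive a limit.

For constraints independent of the decision variable, Anh *et al.* [3] studied well-posedness, and Anh, Duy and Khanh [4] studied continuity of the solution map. Khanh and Luc [5] treated stability for general variational relation problems. Wangkeeree, Bantaojai and Yimmuang [6] considered lexicographic problems with two constraint maps, both depending on the decision variable and the parameter. Their main result, Theorem 3.2 of [6], gives upper semicontinuity and closedness of the solution map $S_f$.

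The only earlier proof of that theorem known to us is the one in [6], and it has two stages. The first establishes upper semicontinuity and closedness of the solution map $S_{f_1}$ of the first objective. The second uses this result and the compactness of $S_{f_1}(\bar\lambda)$ to treat $S_f$. A limiting argument is invoked four times, through sequential characterizations of semicontinuity.

We show that the first stage is unnecessary. A feasible point that is not a solution fails at some first objective, and this single failure keeps the solutions of all nearby problems out of a neighborhood of the point. Both conclusions then follow from the assumptions on the feasible set alone. No continuity or compactness of $S_{f_1}$ is needed, and neither are sequences, nets or selections. Avoiding sequences also closes a gap, since their use in [6] requires countability properties that a topological vector space may lack.

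The tools are classical. The finite subcover is the one in Berge's proof that the intersection of a closed map with a compact-valued upper semicontinuous map is upper semicontinuous [7, Chapter VI]. The neighborhood arguments are those underlying his maximum theorem. What we add is their direct application to $S_f$ at the first failing objective. No result from these references is assumed.

Section 2 fixes the notation. Section 3 contains the proof of the main theorem and its extension to $n$ objectives. Section 4 corrects the theorem of [6] on lower semicontinuity.

## 2 Preliminaries

Let $X$ be a Hausdorff space, $\Lambda$ a topological space, $\bar\lambda\in\Lambda$, and $A\subseteq X$ a nonempty set. This includes the setting of [6], where $X$ and $\Lambda$ are Hausdorff topological vector spaces. The data are
$$K_1,K_2:A\times\Lambda\to 2^A,\qquad f=(f_1,\dots,f_n):A\times A\times\Lambda\to\mathbb R^n .$$
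Taking values in $A$ loses nothing: only $K_1\cap A$ enters the problem, and test points must lie in $A$ for $f$ to be defined.

We write $v\ge_L0$ if $v=0$ or the first nonzero coordinate of $v$ is positive. The feasible set and the solution set are
$$E(\lambda)=\{x\in A: x\in K_1(x,\lambda)\},$$
$$S_f(\lambda)=\{x\in E(\lambda): f(x,y,\lambda)\ge_L0\ \text{ for all } y\in K_2(x,\lambda)\}.$$
We do not need the assumptions of [6] that $f(x,x,\lambda)=0$ and that solutions exist.

Following [6], put
$$S_{f_1}(\lambda)=\{x\in E(\lambda): f_1(x,y,\lambda)\ge0\ \text{ for all } y\in K_2(x,\lambda)\}.$$
On the domain $\{(x,\lambda):x\in S_{f_1}(\lambda)\}$, with its relative topology, define
$$Z(x,\lambda)=\{y\in K_2(x,\lambda): f_1(x,y,\lambda)=0\}.$$
For $n=2$, the case treated in [6], the definition of $\ge_L$ gives
$$S_f(\lambda)=\{x\in S_{f_1}(\lambda): f_2(x,y,\lambda)\ge0\ \text{ for all } y\in Z(x,\lambda)\}. \tag{2.1}$$

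**Definition 2.1** Let $P$ be a topological space and $T:P\to2^X$. At a point $p\in P$, the map $T$ is

(i) *upper semicontinuous* (usc) if each open set containing $T(p)$ contains $T(q)$ for all $q$ near $p$;

(ii) *lower semicontinuous* (lsc) if each open set meeting $T(p)$ meets $T(q)$ for all $q$ near $p$;

(iii) *closed* if, for each $x\notin T(p)$, some neighborhood of $(p,x)$ misses the graph of $T$.

Property (iii) implies the sequential closedness considered in [6].

Let $K_j(A,\Lambda)$ be the union of all values of $K_j$, and put $D=K_1(A,\Lambda)\times K_2(A,\Lambda)\times\Lambda$. We write $\operatorname{lev}_{\ge0}f_i$ and $\operatorname{lev}_{\le0}f_i$ for the subsets of $D$ on which $f_i\ge0$ and $f_i\le0$, respectively.

**Definition 2.2** A set $L\subseteq D$ is *closed at* $\bar\lambda$ if each point $(x,y,\bar\lambda)\in D\setminus L$ has a neighborhood missing $L$.

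For level sets, this is the condition called "closed in $K_1(A,\Lambda)\times K_2(A,\Lambda)\times\{\bar\lambda\}$" in [6]. The parameter is allowed to vary, as it does in the proofs there. Example 3.4 shows that the theorem would be false with a frozen parameter or, in general spaces, with merely sequential closedness.

## 3 The upper semicontinuity and closedness of $S_f$

**Theorem 3.1** ([6, Theorem 3.2]) *Let $n=2$, and suppose that*

(i) *$E(\bar\lambda)$ is compact and $E$ is usc at $\bar\lambda$;*

(ii) *$K_2$ is lsc at each point of $K_1(A,\Lambda)\times\{\bar\lambda\}$;*

(iii) *$\operatorname{lev}_{\ge0}f_1$ and $\operatorname{lev}_{\ge0}f_2$ are closed at $\bar\lambda$;*

(iv) *$Z$ is lsc at each point of $S_{f_1}(\bar\lambda)\times\{\bar\lambda\}$.*

*Then $S_f$ is usc and closed at $\bar\lambda$.*

*Proof* Call a subset of $X$ *avoided* if it misses $S_f(\lambda)$ for all $\lambda$ near $\bar\lambda$. A finite union of avoided sets is avoided. We use two facts.

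(a) *Every closed set missing $E(\bar\lambda)$ is avoided.* This holds because $E$ is usc at $\bar\lambda$ and $S_f\subseteq E$.

(b) *Every $x\in E(\bar\lambda)\setminus S_f(\bar\lambda)$ has an avoided open neighborhood.* Put $(T,g)=(K_2,f_1)$ if $x\notin S_{f_1}(\bar\lambda)$, and $(T,g)=(Z,f_2)$ otherwise. In either case $T$ is lsc at $(x,\bar\lambda)$, and $g(x,y,\bar\lambda)<0$ for some $y\in T(x,\bar\lambda)$. By (iii), there are open sets $U\ni x$, $V\ni y$, $N\ni\bar\lambda$ with $g<0$ on $(U\times V\times N)\cap D$. Shrink $U$ and $N$ so that $T(x',\lambda)$ meets $V$ for all $(x',\lambda)\in U\times N$ in the domain of $T$. If $x'\in S_f(\lambda)$, then $(x',\lambda)$ is in this domain and $g(x',\cdot,\lambda)\ge0$ on $T(x',\lambda)$, so $(x',\lambda)\notin U\times N$. Thus $U$ is avoided.

Let $F$ be a closed set missing $S_f(\bar\lambda)$. By (b), finitely many avoided open sets cover the compact set $F\cap E(\bar\lambda)$. The part of $F$ that they leave uncovered is avoided by (a). So $F$ is avoided, which is upper semicontinuity.

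Let $x\notin S_f(\bar\lambda)$. If $x\in E(\bar\lambda)$, then (b) applies. Otherwise, as $X$ is Hausdorff, $x$ has a closed neighborhood missing the compact set $E(\bar\lambda)$, and (a) applies. So $x$ has an avoided neighborhood, which is closedness. □

The proof uses lower semicontinuity only at the first failure of a nonsolution. It therefore gives a stronger result, with no induction on $n$. Put $S_0=E$ and, for $1\le i\le n$,
$$T_i(x,\lambda)=\{y\in K_2(x,\lambda): f_j(x,y,\lambda)=0\ \text{ for all } j<i\},$$
$$S_i(\lambda)=\{x\in S_{i-1}(\lambda): f_i(x,y,\lambda)\ge0\ \text{ for all } y\in T_i(x,\lambda)\},$$
where $T_i$ has domain $\{(x,\lambda):x\in S_{i-1}(\lambda)\}$. By the definition of $\ge_L$, we have $S_n=S_f$.

**Theorem 3.2** *Let $n\ge1$, and let condition* (i) *of Theorem 3.1 hold. For each $i=1,\dots,n$, suppose that $\operatorname{lev}_{\ge0}f_i$ is closed at $\bar\lambda$ and that $T_i$ is lsc at $(x,\bar\lambda)$ whenever $x\in S_{i-1}(\bar\lambda)\setminus S_i(\bar\lambda)$. Then $S_f$ is usc and closed at $\bar\lambda$.*

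*Proof* In (b), take $(T,g)=(T_i,f_i)$, where $i$ is the least index with $x\notin S_i(\bar\lambda)$. The rest of the preceding proof is unchanged. □

In all the examples of this paper, $X=\mathbb R$, $A=[0,1]$, $K_1\equiv K_2\equiv[0,1]$, $n=2$ and $\bar\lambda=0$.

**Example 3.3** (Theorem 3.2 is strictly more general, even for $n=2$) Let $\Lambda=\mathbb R$ and
$$f(x,y,\lambda)=\bigl((x+\lambda^2)(y-x),\ y-x\bigr).$$
Then $S_1(\lambda)=S_2(\lambda)=\{0\}$ for every $\lambda$. The condition on $T_2$ is vacuous, and Theorem 3.2 applies. However, $Z(0,0)=[0,1]$ and $Z(0,\lambda)=\{0\}$ for $\lambda\ne0$, so condition (iv) of Theorem 3.1 fails.

**Example 3.4** (The meaning of condition (iii)) Let $\Lambda$ be a Hausdorff topological vector space, and let $M\subseteq\Lambda$ satisfy $0\in(\operatorname{cl}M)\setminus M$. Put $f_2=0$ and
$$f_1(x,y,\lambda)=\begin{cases}y-x,&\lambda\notin M,\\ x-y,&\lambda\in M.\end{cases}$$
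Here $Z(x,\lambda)=\{x\}$, so (i), (ii) and (iv) hold. We have $S_f(\lambda)=\{0\}$ off $M$ and $S_f(\lambda)=\{1\}$ on $M$, so $S_f$ is not usc at $0$. Yet $f(\cdot,\cdot,0)$ is continuous. Hence closedness with the parameter frozen is insufficient, already for $\Lambda=\mathbb R$ and $M=\mathbb R\setminus\{0\}$.

Now take $\Lambda=\ell^2$ with its weak topology and the classical set $M=\{\sqrt k\,e_k:k\ge1\}$. Its closure contains $0$, because $\liminf_k k\sum_{j=1}^m|\langle v_j,e_k\rangle|^2=0$ for any $v_1,\dots,v_m\in\ell^2$. A weakly null sequence is bounded, and is therefore eventually outside $M$. Hence the sequential version of (iii) holds, and it too is insufficient. When $X$ and $\Lambda$ are first countable, the sequential version is equivalent to (iii).

## 4 The lower semicontinuity of $S_f$

In this section $X$ is a Hausdorff topological vector space. We use two concavity notions, in the form in which the proof of [6, Theorem 4.2] uses them; see also [8].

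The map $K_2(\cdot,\bar\lambda)$ is *concave* on a convex set $C\subseteq A$ if
$$K_2\bigl((1-t)x_0+tx_1,\bar\lambda\bigr)\subseteq(1-t)K_2(x_0,\bar\lambda)+tK_2(x_1,\bar\lambda)$$
for all $x_0,x_1\in C$ and $t\in(0,1)$. A real function $h$ is *generalized $\mathbb R_+$-concave* on $B\subseteq X\times X$ if, whenever $p_0,p_1\in B$ satisfy $h(p_0)\ge0$ and $h(p_1)>0$, it is positive at each point of $B$ of the form $(1-t)p_0+tp_1$ with $t\in(0,1)$.

Theorem 4.2 of [6] asserts lower semicontinuity under conditions (i)–(iv) below. Its proof chooses a strict solution, whose existence is not assumed. We add this as condition (v), and Example 4.2 shows that it cannot be omitted. The segment argument in the first paragraph of our proof is taken from [6].

**Theorem 4.1** *Suppose that*

(i) *$E(\bar\lambda)$ is convex and $E$ is lsc at $\bar\lambda$;*

(ii) *$K_2$ is usc and has a compact value at each point of $K_1(A,\Lambda)\times\{\bar\lambda\}$, and $K_2(\cdot,\bar\lambda)$ is concave on $E(\bar\lambda)$;*

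(iii) *$\operatorname{lev}_{\le0}f_1$ is closed at $\bar\lambda$;*

(iv) *$f_1(\cdot,\cdot,\bar\lambda)$ is generalized $\mathbb R_+$-concave on $E(\bar\lambda)\times K_2(A,\bar\lambda)$;*

(v) *there is a strict solution, that is, a point $x_1\in E(\bar\lambda)$ with $f_1(x_1,y,\bar\lambda)>0$ for all $y\in K_2(x_1,\bar\lambda)$.*

*Then $S_f$ is lsc at $\bar\lambda$.*

*Proof* Let $W$ be an open set containing a point $x_0\in S_f(\bar\lambda)$. Choose $t\in(0,1)$ so small that $x=(1-t)x_0+tx_1$ lies in $W$. By (i), $x\in E(\bar\lambda)$. By (ii), each $y\in K_2(x,\bar\lambda)$ equals $(1-t)y_0+ty_1$ with $y_j\in K_2(x_j,\bar\lambda)$. Since $f_1(x_0,y_0,\bar\lambda)\ge0$ and $f_1(x_1,y_1,\bar\lambda)>0$, condition (iv) gives $f_1(x,y,\bar\lambda)>0$.

By (iii), each of these points $(x,y,\bar\lambda)$ has an open neighborhood $U_y\times V_y\times N_y$ missing $\operatorname{lev}_{\le0}f_1$. Finitely many $V_y$ cover $K_2(x,\bar\lambda)$. Let $V$ be their union, $N$ the intersection of the corresponding $N_y$, and $U$ the intersection of $W$ and the corresponding $U_y$. Then $f_1>0$ on $(U\times V\times N)\cap D$.

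By (ii), shrink the open neighborhoods $U$ and $N$ so that $K_2(U\times N)\subseteq V$. By (i), shrink $N$ again so that $E(\lambda)$ meets $U$ for each $\lambda\in N$. For such $\lambda$, any $x'\in E(\lambda)\cap U$ satisfies $f_1(x',\cdot,\lambda)>0$ on $K_2(x',\lambda)$. Hence $x'\in S_f(\lambda)\cap W$. □

**Example 4.2** (Condition (v) cannot be omitted) We adapt Example 3.6 of [6], which serves a different purpose there. Let $\Lambda=\mathbb R$ and
$$f(x,y,\lambda)=\bigl(\lambda^2(x-y),\ y-x\bigr).$$
Conditions (i)–(iii) hold because both constraint maps equal $[0,1]$ and $f$ is continuous. Condition (iv) holds because $f_1(\cdot,\cdot,0)=0$. By (2.1),
$$S_f(\lambda)=\begin{cases}\{0\},&\lambda=0,\\ \{1\},&\lambda\ne0.\end{cases}$$
All solution sets are nonempty and $f(x,x,\lambda)=0$, so the standing assumptions of [6] also hold. Nevertheless, $S_f$ is not lsc at $0$. Thus Theorem 4.2 of [6] is false as printed.

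## 5 Conclusion

Under the hypotheses of [6, Theorem 3.2], the first objective at which a feasible point fails excludes a neighborhood of that point from all nearby solution sets. Together with one finite subcover, this proves the theorem in full. The same argument handles finitely many objectives and needs each lower semicontinuity assumption only where the corresponding objective is the first to fail. The lower semicontinuity theorem of [6] does not hold as printed, but it does hold when a strict solution exists at the reference parameter.
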